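# Simultaneous domain selection for the varying coefficient model: a uniform oracle bound and the price of resolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the varying coefficient model with a fixed number of predictors, each of which may be inactive on part of the domain. The known oracle property of penalized local linear regression concerns one location and one fixed set of coefficient functions. Under moment, design and bandwidth conditions, we construct an estimator that retains this property. It also satisfies an oracle bound simultaneously at all interior locations and uniformly over a Hölder class, with no condition on signal strength.

With bandwidth $h$, the estimator returns zero at every point lying at least $\delta=h^{\kappa+o(1)}$ inside a zero region, where $0\le\kappa\le1$ and $\delta\ge4h$. Up to an arbitrarily small tolerance, its error about the smoothed coefficient is at most $\max\{1+\sqrt\kappa,\,2\sqrt{\kappa V}\}$ times the simultaneous error of the oracle. Here $V$ is the ratio of the full-model variance to the oracle variance. For Gaussian errors and classes that contain features of width $h$, this factor is optimal, so the oracle can be matched if and only if $\kappa=0$. For Gaussian errors and sufficiently large Hölder constants of the other coefficients, we also find the exact constant in the smallest selectable signal.

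**Keywords**

Domain selection; Exact minimax constant; Local polynomial fitting; Oracle properties; Supremum norm

## 1. Introduction

The varying coefficient model (Hastie and Tibshirani, 1993) lets the effects of predictors $\mathbf x=(x_1,\dots,x_p)^\top$ change with an index $U$:
$$Y=\mathbf x^\top\mathbf a(U)+\varepsilon. \tag{1}$$
A component $a_j$ may vanish on some intervals and not on others. Domain selection is the task of finding these intervals while estimating $\mathbf a$.

Kong, Bondell and Wu (2015) added a group SCAD penalty to the local linear criterion. At a fixed point $u$, and for fixed $\mathbf a$, their estimator identifies the zero components. Its other components have the limiting law of the local linear fit that knows the active set. Brooks, Zhu and Lu (2014) obtained a similar pointwise theorem for spatial data. Locally sparse spline methods were studied by Wang and Kai (2015), Zhong, Zhang and Zhang (2022) and Yang et al. (2023). Bodelet et al. (2026) gave error bounds and inference at a fixed location for high-dimensional time series.

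A pointwise theorem does not control the selected domain. Moreover, a continuous coefficient passes through every small value as it leaves a zero region, and sparse estimators are unreliable at such values (Leeb and Pötscher, 2008). A guarantee for the whole curve should therefore hold for all $u$ at once, with no lower bound on the nonzero values.

Sharp constants are known for several neighbouring problems. For a single regression function, Korostelev (1993) and Donoho (1994) treated estimation in supremum norm. Lepski and Tsybakov (2000) and Dümbgen and Spokoiny (2001) treated detection. Factors of the form $1+\sqrt\kappa$ occur in exact support recovery (Ingster and Stepanova, 2014; Butucea et al., 2018). Ji and Jin (2012) studied how correlation changes such boundaries in linear models. We know of no corresponding result for correlated coefficient functions whose active set is unknown and changes over the domain.

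In this paper, we require an exact zero at $u$ whenever the coefficient vanishes on $[u-\delta,u+\delta]$, and we call $\delta=h^{\kappa+o(1)}$ the resolution. We take $p$ fixed and work under Conditions (A) below. Relative to the simultaneous error of the oracle, our estimator attains the factor
$$\max\{1+\sqrt\kappa,\ 2\sqrt{\kappa V}\}$$
for all local active sets at once. At resolution $1/\log n$, for instance, the factor is one, whatever the correlation between the predictors. For Gaussian errors and sufficiently rich Hölder classes, we prove that the factor cannot be lowered. In that setting, every sparse estimator computed from a single kernel window pays at least $2\sqrt V$. This includes the estimator of Kong, Bondell and Wu (2015) whenever it is tuned to avoid false selections.

Section 2 describes the local linear estimator and the oracle. Section 3 gives the method, and Section 4 its asymptotic properties. Section 5 evaluates the constants in two examples, and Section 6 concludes. All proofs are in the appendices.

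## 2. Local polynomial regression for the varying coefficient model

Let $(U_i,\mathbf x_i,Y_i)$, $1\le i\le n$, be iid observations from (1). We assume $U\in[0,1]$, $E(\varepsilon\mid U,\mathbf x)=0$ and $E(\varepsilon^2\mid U,\mathbf x)=\sigma^2(U)$. Write $f$ for the density of $U$, and set
$$\Omega(u)=E(\mathbf x\mathbf x^\top\mid U=u),\qquad \Gamma(u)=f(u)\Omega(u)/\sigma^2(u).$$

Let $K$ be an even kernel on $[-1,1]$. For $u\in D=[h,1-h]$, put $t_i=(U_i-u)/h$. Define $(\tilde{\mathbf a}(u),\tilde{\mathbf b}(u))$ by
$$\sum_i\begin{pmatrix}K(t_i)\\ t_i|K(t_i)|\end{pmatrix}\otimes\mathbf x_i\,\{Y_i-\mathbf x_i^\top(\tilde{\mathbf a}+t_i\tilde{\mathbf b})\}=0. \tag{2}$$
For $K\ge0$ this is ordinary local linear regression. The absolute value allows the signed kernels used in Theorem 4.

Let $\hat\sigma^2(u)$ be the mean of the squared residuals in (2), weighted by $|K(t_i)|$. Let $\hat\Gamma(u)$ be the sample mean of $h^{-1}K(t_i)\mathbf x_i\mathbf x_i^\top$, divided by $\hat\sigma^2(u)$.

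As in Corollary 1 of Kong, Bondell and Wu (2015), we first measure errors after removing the smoothing bias. The centre and scale are
$$\mathbf a_h(u)=\int K(t)\mathbf a(u+ht)\,dt,\qquad \psi=\Big\{\frac{2\nu_0\log(1/h)}{nh}\Big\}^{1/2},\qquad \nu_0=\int K^2 .$$

### 2.1. The oracle benchmark

At location $u$, we use the inner product $\langle\mathbf b,\mathbf b'\rangle=\mathbf b^\top\Gamma(u)\mathbf b'$ and its norm $\|\cdot\|$. For $S\subset\{1,\dots,p\}$, let $\mathbb R^S$ consist of the vectors that vanish outside $S$. Let $P_S$ be the orthogonal projection on $\mathbb R^S$, and put $d_S(\mathbf b)=\|\mathbf b-P_S\mathbf b\|$. Define
$$s_j(S,u)=\max\{|b_j|:\mathbf b\in\mathbb R^S,\ \|\mathbf b\|\le1\}. \tag{3}$$
Thus $s_j(S,u)^2=(\Gamma_{SS}(u)^{-1})_{jj}$ for $j\in S$, and $s_j(S,u)=0$ otherwise. Write $s_j^*(u)=s_j(\{1,\dots,p\},u)$.

The active set at resolution $\delta$ is
$$S(u)=\{j: a_j\text{ is not identically zero on }[u-\delta,u+\delta]\cap[0,1]\}.$$
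The oracle fits only the predictors in $S(u)$. For a fixed active set $S$, the standard deviation of its $j$th component is asymptotically $s_j(S,u)\{\nu_0/(nh)\}^{1/2}$. Its largest standardized error over an interval is asymptotic to $\{2\log(1/h)\}^{1/2}$ (Fan and Zhang, 2000). The simultaneous benchmark is therefore $\psi\, s_j(S(u),u)$.

## 3. Screened local polynomial regression estimation

The method screens predictors on blocks of length at most $\delta$. It then uses the screened model wherever that model fits. Where it does not, each coordinate is moved just far enough towards the full fit.

Three ingredients are borrowed. Checking candidates on held-out data follows Wasserman and Roeder (2009). Fitting submodels by projection follows Wang and Leng (2007). The final correction is a limited translation rule in the sense of Efron and Morris (1971) and Bickel (1984).

### 3.1. Algorithm

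Reserve $n'=\lceil n/\sqrt{\log n}\rceil$ observations and compute from them the estimator (2), denoted by $\tilde{\mathbf a}'$. Compute $\tilde{\mathbf a}$ and $\hat\Gamma$ from the other $n_1=n-n'$ observations. Put
$$\mathbf z=\tilde{\mathbf a}/\psi,\qquad \mathbf z'=\tilde{\mathbf a}'/\psi,\qquad \ell=\lceil\log^2n\rceil,\qquad\tau=(\log n)^{-1/8},\qquad\kappa_n=\frac{\log\delta}{\log h}.$$
A hat on $P_T$, $d_T$ or $s_j^*$ means that $\hat\Gamma$ replaces $\Gamma$. Fix a tolerance $\eta>0$.

Divide $D$ into closed *cells* of a common length between $h$ and $2h$. Group consecutive cells into *blocks* of $\lfloor\delta/(4h)\rfloor$ cells. The last block may be shorter.

**Step 1.** For each block with at least $\ell$ cells and each $T\subset\{1,\dots,p\}$, find a maximizer of $\hat d_T(\mathbf z(u))$ in every cell. The $\ell$ maximizers with the largest values form the *list* of $T$ in that block.

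**Step 2.** For each block $B$, include $j$ in the screened set $T_B$ if either of the following holds:

- $|z_j(u)|>2\hat s_j^*(u)$ for some $u\in B$;
- some list in $B$ has more than $\ell/(8p)$ entries at which $|z'_j|>\tau$.

**Step 3.** For $u\in B$, write $T=T_B$ and $\mathbf z=\mathbf z(u)$.

- (a) If $\hat d_T(\mathbf z)\le1+\eta$, put $T'=\{j:|(\hat P_T\mathbf z)_j|>\tau\}$ and $\hat{\mathbf a}(u)=\psi\hat P_{T'}\mathbf z$.
- (b) Otherwise, let $\hat a_j(u)/\psi$ be the point nearest to $(\hat P_T\mathbf z)_j$ in the interval
$$[z_j-\lambda_j,\ z_j+\lambda_j],\qquad \lambda_j=(\sqrt{\kappa_n}+\eta)\,\hat s_j^*(u). \tag{4}$$

A point shared by two blocks is assigned to the left one. If (2) is singular or $\hat\Gamma$ fails to be positive definite somewhere on $D$, set $\hat{\mathbf a}=0$. This event has vanishing probability.

### 3.2. Tuning of the resolution

The user chooses $\delta$ according to the shortest zero region that must be reported. Section 4 gives the cost of this choice. Given $K$, $h$, $\delta$ and $\eta$, the algorithm uses no further information about the coefficients or the design.

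## 4. Asymptotic properties

Fix $0<\beta\le2$. For $\beta\le1$, let $[g]_\beta$ be the Hölder seminorm of $g$ with exponent $\beta$. For $\beta>1$, let it be the Hölder seminorm of $g'$ with exponent $\beta-1$. Given positive constants $L_1,\dots,L_p$, put
$$\Sigma=\{\mathbf a:[a_k]_\beta\le L_k,\ 1\le k\le p\}.$$
The dimension $p$ and the law of $(U,\mathbf x,\varepsilon)$ are fixed.

**Conditions (A)**

(A1) The functions $f$, $\sigma^2$ and $\Omega$ are Lipschitz on $[0,1]$, with $f,\sigma^2>0$ and $\Omega$ positive definite. For some $q>2$, $\sup_uE(|\mathbf x|^{2q}+|\varepsilon|^{2q}\mid U=u)<\infty$.

(A2) The kernel is even, Hölder continuous on $\mathbb R$, supported in $[-1,1]$, and has integral one. The bandwidth satisfies $n^{1-2/q}h/\log^2n\to\infty$ and $nh^{2\beta+3}\to0$.

(A3) The resolution satisfies $4h\le\delta\to0$ and $\kappa_n\to\kappa\in[0,1]$.

For $\beta=2$, the upper restriction $nh^7\to0$ is the one used by Kong, Bondell and Wu (2015). Nothing is assumed about the number of zero regions or about how a coefficient leaves them.

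Call an estimator of $a_j$ **$\delta$-sparse on $J$** if
$$\inf_{\mathbf a\in\Sigma}P_{\mathbf a}\{\hat a_j(u)=0\text{ for every }u\in J\text{ with }j\notin S(u)\}\to1 .$$
For $j\in S$, define
$$R_j(S,u)=\max\big\{(1+\sqrt\kappa)\,s_j(S,u),\ 2\sqrt\kappa\,s_j^*(u)\big\}. \tag{5}$$
Dividing by $s_j(S,u)$ gives the factor in the introduction, with $V=\{s_j^*(u)/s_j(S,u)\}^2$.

**Theorem 1.** *Assume Conditions (A). With probability tending to one uniformly over $\mathbf a\in\Sigma$, the following hold for all $u\in D$ and all $j$:*
$$\hat a_j(u)=0\quad\text{if }j\notin S(u),$$
$$|\hat a_j(u)-a_{h,j}(u)|\le\psi\{R_j(S(u),u)+2\eta s_j^*(u)\}\quad\text{if }j\in S(u).$$

This does not conflict with Leeb and Pötscher (2008). Their obstruction applies on the pointwise scale $(nh)^{-1/2}$, whereas even the oracle makes simultaneous errors of order $\psi$. On the pointwise scale, the same estimator has the usual oracle property.

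**Theorem 2.** *Assume Conditions (A). Fix $\mathbf a\in\Sigma$ and $u\in(0,1)$, and let $N=\{j:a_j(u)\ne0\}$. Suppose $\sqrt{nh}\,a_{h,j}(u)=O(1)$ for $j\notin N$. Then $P\{\hat a_j(u)=0\text{ for all }j\notin N\}\to1$, and*
$$\sqrt{nh}\,\{\hat{\mathbf a}(u)-P_N\mathbf a_h(u)\}_N\ \xrightarrow{d}\ \mathcal N\big(0,\nu_0\Gamma_{NN}(u)^{-1}\big).$$

The extra assumption holds if $nh^{2\beta+1}=O(1)$. It also holds if the coefficients outside $N$ vanish near $u$, in which case $P_N\mathbf a_h(u)=\mathbf a_h(u)$.

We next show that (5) is optimal. By Gaussian errors we mean $\varepsilon\mid U,\mathbf x\sim\mathcal N(0,\sigma^2(U))$. Call an estimator **window-local** if its value at $u$ is a function of the design and of the responses with $|U_i-u|\le h$. With a deterministic bandwidth, the penalized local linear estimator is window-local, whether its penalty is fixed in advance or chosen by the local BIC.

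**Theorem 3.** *Assume Conditions (A) and Gaussian errors. Fix $j\in S$, an open interval $J$ with closure in $(0,1)$, and $0<\eta<1$. There is a constant $L_0$ such that the following hold whenever $h^\beta\min_kL_k\ge L_0\psi$ for large $n$.*

*(i) For every estimator that is $\delta$-sparse on $J$,*
$$\sup_{\mathbf a\in\Sigma}P_{\mathbf a}\Big\{\exists u\in J:\ S(u)=S,\ \ \hat a_j(u)=0,\ \ |a_{h,j}(u)|\ge(1-\eta)\psi R_j(S,u)\Big\}\to1. \tag{6}$$

*(ii) Suppose a window-local estimator vanishes on $J$ with probability tending to one, uniformly over $\{\mathbf a\in\Sigma:a_j\equiv0\}$. Then it satisfies (6) with $2s_j^*(u)$ in place of $R_j(S,u)$.*

The condition on the $L_k$ ensures that $\Sigma$ contains bumps of width $h$ and height of order $\psi$. It holds for all positive $L_k$ if $\psi=o(h^\beta)$.

Say that an estimator has the **simultaneous oracle property** if, for some $\eta_n\to0$,
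$$\inf_{\mathbf a\in\Sigma}P_{\mathbf a}\big\{|\hat a_j(u)-a_{h,j}(u)|\le(1+\eta_n)\psi s_j(S(u),u)\ \text{ for all }u\in D\text{ and all }j\big\}\to1 .$$

**Corollary 1.** *Under Conditions (A), the simultaneous oracle property is attainable if $\kappa=0$. If the errors are Gaussian and $\psi=o(h^\beta)$, it is attainable only if $\kappa=0$.*

Finally, we turn from $\mathbf a_h$ to $\mathbf a$ itself. Let $\varphi$ minimize $\|\varphi\|_2$ among functions on $\mathbb R$ with $[\varphi]_\beta\le1$ and $\varphi(0)\ge1$. The minimizer exists, is even and compactly supported, and has $\varphi(0)=1$ (Donoho, 1994; Leonov, 1999; see also Dümbgen and Spokoiny, 2001). For $\beta\le1$ it is $(1-|t|^\beta)_+$. Fix $j$ and put
$$h_*=\Big(\frac{\log n}{n}\Big)^{1/(2\beta+1)},\qquad \rho_n(r)=L_j^{1/(2\beta+1)}\Big\{\frac{2r^2\log n}{(2\beta+1)\,n\|\varphi\|_2^2}\Big\}^{\beta/(2\beta+1)}.$$
For $\delta\to0$ and $j\in S$, define
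$$\Delta_n(S,u)=\begin{cases}\rho_n(R_j(S,u))&\text{if }\delta/h_*\to\infty\text{ and }\log\delta/\log h_*\to\kappa,\\[2pt] 2\rho_n(s_j^*(u))&\text{if }\delta/h_*\to0,\text{ including }\delta=0.\end{cases} \tag{7}$$

**Theorem 4.** *Assume (A1) with $q>2+1/\beta$, and one of the two regimes in (7). Fix an open interval $J$ with closure in $(0,1)$, and $0<\eta<1$.*

*(i) There is an estimator, $\delta$-sparse on $J$, that is nonzero at every $u\in J$ with $j\in S(u)$ and $|a_j(u)|>(1+\eta)\Delta_n(S(u),u)$, with probability tending to one uniformly over $\Sigma$.*

*(ii) For each $S\ni j$, there is an estimator, $\delta$-sparse on $J$, that satisfies*
$$|\hat a_j(u)-a_j(u)|\le(1+\eta)\sup_J\Delta_n(S,\cdot)$$
*at every $u\in J$ with $S(u)\subset S$, with probability tending to one uniformly over $\Sigma$.*

*(iii) Suppose the errors are Gaussian and $L_k\ge C_0L_j$ for $k\ne j$, where $C_0=2\sup_u\{\lambda_{\max}(\Omega(u))/\lambda_{\min}(\Omega(u))\}^{1/2}$. For every $S\ni j$ and every estimator that is $\delta$-sparse on $J$,*
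$$\sup_{\mathbf a\in\Sigma}P_{\mathbf a}\Big\{\exists u\in J:\ S(u)=S,\ \ \hat a_j(u)=0,\ \ |a_j(u)|\ge(1-\eta)\sup_J\Delta_n(S,\cdot)\Big\}\to1 .$$

Under the assumptions of (iii), $\Delta_n$ is thus the exact boundary for domain selection. It also gives the exact minimax error of sparse estimation at each local active set. The estimators in (i) and (ii) may depend on $\beta$, $L_j$ and $\Gamma$. For $p=1$ and $\kappa=0$, the constant is the classical one of Korostelev (1993) and Donoho (1994).

## 5. Examples

### 5.1. Example 1

Let $p=1$ and $\beta=2$. The factor in Theorem 1 is $1+\sqrt\kappa$. For the coefficient itself, take $\delta=n^{-\zeta}$ with $0<\zeta<1/5$. Theorem 4 then multiplies the classical constant by $(1+\sqrt{5\zeta})^{4/5}$, which rises from $1$ to about $1.74$. Requiring $\hat a_1(u)=0$ at every zero of $a_1$ raises the multiplier to $2$.

### 5.2. Example 2

Let two centred predictors have unit variances and correlation $0.8$. Consider a region where only the first is active. Then $\sqrt V=5/3$, and the factor is $\max\{1+\sqrt\kappa,\ \tfrac{10}{3}\sqrt\kappa\}$. For $\kappa\le9/49$, the correlated inactive predictor adds no cost. Above this value it determines the cost. In the setting of Theorem 3, a sparse window-local estimator pays at least $10/3$ at every resolution.

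## 6. Conclusion and Discussions

We have extended the pointwise oracle property to a bound that is simultaneous in location and uniform over a Hölder class. For Gaussian errors and sufficiently rich classes, its constant is exact. The first term in (5) is the cost of finding a narrow signal in each of many blocks. The second is the cost of attributing that signal to the correct predictor.

The results are for fixed $p$ and interior points, and they use explicit moment and global design conditions. The constants are limits on a logarithmic scale, and we make no claim about small samples. Since $S(u)$ is unknown, Theorem 1 does not provide a confidence band of oracle width. Theorem 4 leaves open the transition $\delta\asymp h_*$.

## Appendix A. Lemmas

Conditions (A) are assumed throughout, except that Lemmas 1–3 do not use (A3). Probability statements in Lemmas 2–5 are uniform over $\Sigma$. Put
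$$M=1/h,\qquad c=\sqrt{1-\kappa},\qquad\boldsymbol\theta=\mathbf a_h/\psi .$$
For large $n$ we have $n^{1/7}\le M\le n$. There are $M^{\kappa+o(1)}$ blocks, each with at most $M^{c^2+o(1)}$ cells. We divide the cells into three *classes* according to their index modulo 3. Cells in one class use disjoint sets of observations.

**Lemma 1.** *Let $(U_i,W_i)$ be iid with $\sup_uE(|W|^q\mid U=u)<\infty$. Let $g_n(u,v)$ be uniformly bounded and vanish for $|u-v|>Ch$. Suppose $|g_n(u,v)-g_n(u',v)|\le n^C|u-u'|^\alpha$ for some $\alpha>0$. Then*
$$\sup_u\Big|\frac1{nh}\sum_i\{g_n(u,U_i)W_i-Eg_n(u,U)W\}\Big|=O_P\big(\sqrt{\log n/(nh)}\big),$$
*uniformly over such $g_n$.*

**Lemma 2.** *Uniformly on $D$, $\hat\Gamma=\Gamma+o_P(1)$ and*
$$\tilde{\mathbf a}=\mathbf a_h+\boldsymbol\xi+o_P((nh)^{-1/2}),\qquad\boldsymbol\xi(u)=\frac{\{f(u)\Omega(u)\}^{-1}}{n_1h}\sum_iK(t_i)\mathbf x_i\varepsilon_i .$$
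*The same expansion holds for $\tilde{\mathbf a}'$, with $\boldsymbol\xi'$ formed from the reserved sample.*

**Lemma 3.** *There is a random field $\mathbf e$ with $\sup_D\|\mathbf z-\boldsymbol\theta-\mathbf e\|=o_P(1)$ that has the following properties, conditionally on the $U_i$ in a set of probability tending to one. Its restrictions to the cells of one class are independent. Let $E_k$ be the supremum of $\|\mathbf e(u)\|$ over cell $k$. For each fixed $x>0$,*
$$P(E_k\ge x)\le M^{-x^2+o(1)},\qquad P\{\langle\mathbf v,\mathbf e(u)\rangle\ge x\}=M^{-x^2+o(1)},$$
*uniformly in $k$, $u$ and unit vectors $\mathbf v$. In particular, $\max_kE_k\le1+o_P(1)$.*

**Lemma 4.** *Fix $\gamma>0$. With probability tending to one, every block $B$ has the following two properties. First, $T_B\subset S(u)$ for all $u\in B$. Second, fewer than $\ell$ cells of $B$ contain a point with $d_{T_B}(\mathbf z(u))>c+\gamma$.*

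The next lemma is the main step. It shows that after screening, a large omitted signal and a large noise value cannot occur at the same location.

**Lemma 5.** *Fix $\gamma>0$. With probability tending to one, for every block $B$ and every $u\in B$,*
$$\|\mathbf z(u)-\boldsymbol\theta(u)\|^2\le\kappa+\{c-d_{T_B}(\boldsymbol\theta(u))\}_+^2+\gamma. \tag{A.1}$$

**Lemma 6.** *Assume Gaussian errors. Fix $j\in S$ and $u_0\in J$, with $J$ as in Theorem 3. Let $g\not\equiv0$ be supported in $[-1,1]$, and let $A=A_n>0$. Suppose $[Ag(\cdot/h)]_\beta$ is at most $L_j$, and at most $L_k/C_0$ for $k\ne j$. Suppose also that*
$$\limsup_n\frac{nhA^2\|g\|_2^2}{2\log M}<R_j(S,u_0)^2. \tag{A.2}$$
*For any estimator that is $\delta$-sparse on $J$, there are $\mathbf a^{(n)}\in\Sigma$ under which, with probability tending to one, some $u\in J$ satisfies*
$$S(u)=S,\qquad a_j^{(n)}(u+ht)=Ag(t)\ \text{ for }|t|\le1,\qquad\hat a_j(u)=0 .$$
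*For estimators as in Theorem 3(ii), the same holds with $2s_j^*(u_0)$ in place of $R_j(S,u_0)$.*

## Appendix B. Proof of Lemmas

For a sum $X$ of independent indicators with mean $\mu$, we use the Chernoff bounds
$$P(X\ge y)\le(e\mu/y)^y,\qquad P(X\le\mu/2)\le e^{-\mu/8}. \tag{B.1}$$

**Proof of Lemma 1:**

We follow the truncation argument of Mack and Silverman (1982). Truncate $W_i$ at $n^{1/q}$. With probability tending to one no summand changes, and the expectation of the normalized sum changes by $O(n^{-(q-1)/q})=o(n^{-1/2})$.

By the continuity assumption, it suffices to take the supremum over a grid of polynomial size. At each grid point the normalized sum has variance $O(1/(nh))$ and summands of size $O(n^{1/q}/(nh))$. Bernstein's inequality and a union bound give the order $\sqrt{\log n/(nh)}+n^{1/q}\log n/(nh)$. The second term is negligible by (A2). This remains true for samples of size $n_1$ or $n'$. ∎

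**Proof of Lemma 2:**

Write $\mathbf a(v)=\mathbf a(u)+\dot{\mathbf a}(u)(v-u)+\mathbf Q_u(v)$, where $\dot{\mathbf a}$ is the derivative if $\beta>1$ and is zero otherwise. Then $|\mathbf Q_u(v)|\le C|v-u|^\beta$, and $\mathbf Q_u(v)$ is Hölder continuous in $u$, uniformly over $\Sigma$.

Let $\mathbf k(t)=(K(t),t|K(t)|)^\top$. By Lemma 1 and (A1), the matrix of the system (2), divided by $n_1h$, equals
$$\operatorname{diag}\Big(1,\int t^2|K|\Big)\otimes f(u)\Omega(u)+O_P(h+\psi).$$
Applying Lemma 1 with the bounded weights $h^{-\beta}\mathbf k(t_i)\mathbf Q_u(U_i)^\top$ gives
$$\frac1{n_1h}\sum_i\mathbf k(t_i)\otimes\mathbf x_i\mathbf x_i^\top\mathbf Q_u(U_i)=\int\mathbf k(t)\otimes f(u)\Omega(u)\mathbf Q_u(u+ht)\,dt+O_P\{h^\beta(h+\psi)\}.$$
The corresponding sum involving $\mathbf x_i\varepsilon_i$ is $O_P(\psi)$. Since $\int K(t)\mathbf Q_u(u+ht)\,dt=\mathbf a_h(u)-\mathbf a(u)$, solving (2) yields
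$$\tilde{\mathbf a}=\mathbf a_h+\boldsymbol\xi+O_P\{(h^\beta+\psi)(h+\psi)\}.$$
The remainder is $o_P((nh)^{-1/2})$, because $nh^{2\beta+3}\to0$ and both $h$ and $1/(nh)$ are polynomially small. For the reserved sample, $\psi$ in the remainder is multiplied by $(\log n)^{1/4}$, and the conclusion is unchanged.

The same calculation gives $\tilde{\mathbf b}=h\dot{\mathbf a}+o_P(1)$. Each residual in (2) is therefore $\varepsilon_i+|\mathbf x_i|\,o_P(1)$, uniformly. Lemma 1 applied to $1$, $\varepsilon_i^2$ and $|\mathbf x_i|^2$, together with the Cauchy–Schwarz inequality, shows that $\hat\sigma^2$ is uniformly consistent. Hence so is $\hat\Gamma$. ∎

**Proof of Lemma 3:**

Define $\mathbf e$ as $\boldsymbol\xi/\psi$, with each $\mathbf x_i\varepsilon_i$ truncated at $n^{1/q}$ and then centred conditionally on $U_i$. The approximation follows from Lemma 2 and the truncation argument above. Conditional independence is immediate.

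By Lemma 1, we may restrict to configurations of the $U_i$ for which $(n_1h)^{-1}\sum_iK(t_i)^2=\nu_0f(u)+o(1)$ uniformly, and each interval of length $h$ contains $O(nh)$ points. Then $\langle\mathbf v,\mathbf e(u)\rangle$ has conditional variance $(1+o(1))/(2\log M)$. By (A2), its summands are uniformly $o(1/\log M)$.

We use Kolmogorov's exponential bounds (Stout, 1974, Theorem 5.2.2) in the following form. Let $X_n$ be a sum of independent centred variables, each bounded by $b_n$, with total variance one. If $y_n\to\infty$ and $y_nb_n\to0$, then $\log P(X_n>y_n)\sim-y_n^2/2$. This proves the second tail estimate. It is uniform because it holds along every sequence of choices of $u$ and $\mathbf v$.

For the first estimate, fix $\gamma>0$, and let $\alpha\le1$ be a Hölder exponent of $K$. If $|u-u'|\le\omega h$, each coordinate of $\mathbf e(u)-\mathbf e(u')$ has conditional variance at most $C\omega^{2\alpha}/\log M$. For small enough $\omega$, Bernstein's inequality makes $P\{\|\mathbf e(u)-\mathbf e(u')\|>\gamma\}$ smaller than any prescribed power of $1/n$.

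Take a union bound over a grid of polynomial size, between whose points $\mathbf e$ changes by $o(1)$ deterministically. Outside a negligible event, $E_k$ then exceeds the maximum of $\|\mathbf e\|$ over $O(1/\omega)$ fixed points by at most $2\gamma$. A finite net of the unit sphere reduces each of these norms, up to a factor $1+\gamma$, to finitely many linear forms. Apply the second estimate to these forms and let $\gamma\to0$. The last assertion is a union bound over at most $M$ cells. ∎

**Proof of Lemma 4:**

Condition on the main sample, which fixes the lists, and on the reserved $U_i$. Call a list entry $u$ *bad* if $\max_j|\xi'_j(u)|>\tau\psi/2$. With probability tending to one, the conditional variances of the $\xi_j'(u)$ are uniformly $O(1/(n'h))$. By Chebyshev's inequality, each entry is bad with probability $O((\log n)^{-1/4})$.

Apply (B.1) within each class. For large $n$, a list has more than $\ell/(8p)$ bad entries with probability at most $3e^{-\ell}$. There are at most $2^pM$ lists. Combining this with Lemma 2, with probability tending to one,
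$$\text{every list has at most }\ell/(8p)\text{ entries at which }\max_j|z'_j-\theta_j|>\tau. \tag{B.2}$$

Suppose $j\notin S(u)$ for some $u\in B$. Since $B$ has length at most $\delta/2$ and $h\le\delta/4$, we have $\theta_j=0$ on $B$. The first rule of Step 2 does not select $j$, by (3) and the last assertion of Lemma 3. The second does not, by (B.2). This proves the first property.

The second property is trivial if $B$ has fewer than $\ell$ cells. Otherwise, consider the list of $T=T_B$. Each $j\notin T$ was not selected, so (B.2) shows that $|\theta_j|\le2\tau$ at all but $\ell/(4p)$ entries. Hence $d_T(\boldsymbol\theta)\le C\tau$ at $3\ell/4$ or more entries.

By Lemma 3, the expected number of cells in a block with $E_k\ge c+\gamma/2$ is at most $M^{c^2-(c+\gamma/2)^2+o(1)}$, which tends to zero. By (B.1) in each class and a union bound, every block has fewer than $\ell/2$ such cells, with probability tending to one.

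Some entry of the list therefore satisfies $\hat d_T(\mathbf z)\le c+\gamma/2+o_P(1)$. By Step 1, the same bound holds throughout its cell and throughout every unlisted cell of $B$. Since $\hat d_T=(1+o_P(1))d_T$ uniformly, at most $\ell-1$ cells contain a point with $d_T(\mathbf z)>c+\gamma$. ∎

**Proof of Lemma 5:**

The argument uses the relation between the number and the size of signals that a maximum test can miss (Donoho and Jin, 2004).

Fix a small $\omega>0$. For each $d\in\{0,\omega,2\omega,\dots\}\cap[0,c]$, put $x_d=c-d+2\omega$. Let $\mathcal C(B,T,d)$ be the set of cells of $B$ that contain a point with $d_T(\boldsymbol\theta(u))\ge d$. These sets are deterministic. Call such a set *large* if it has at least $M^{x_d^2+\omega}$ cells. For large $n$, no set with $d=0$ is large.

Consider a large set. In each of its cells choose a point $u$ with $d_T(\boldsymbol\theta(u))\ge d$. Let $\mathbf v$ be the unit vector along $\boldsymbol\theta(u)-P_T\boldsymbol\theta(u)$. If $\langle\mathbf v,\mathbf e(u)\rangle\ge x_d$, then
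$$d_T(\mathbf z(u))\ge\langle\mathbf v,\mathbf z(u)\rangle\ge d+x_d-o_P(1)>c+\omega .$$
By Lemma 3, the expected number of such cells in one of the three classes is at least $M^{\omega-o(1)}$. By (B.1), there are at least $\ell$ of them, except with probability at most $\exp(-M^{\omega/2})$. This therefore holds for all large sets at once. Lemma 4, applied with $\omega$, now shows that no set $\mathcal C(B,T_B,d)$ is large, with probability tending to one.

For each $d$, take the union over $B$ and $T$ of the sets $\mathcal C(B,T,d)$ that are not large. This is a deterministic collection of at most $M^{\kappa+x_d^2+\omega+o(1)}$ cells. By Lemma 3, with probability tending to one all of them satisfy
$$E_k^2\le\kappa+x_d^2+2\omega .$$

Given $u\in B$, let $d$ be the largest multiple of $\omega$ not exceeding $\min\{c,d_{T_B}(\boldsymbol\theta(u))\}$. The cell of $u$ belongs to $\mathcal C(B,T_B,d)$, and $x_d\le\{c-d_{T_B}(\boldsymbol\theta(u))\}_++3\omega$. Taking $\omega$ small proves (A.1). ∎

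**Proof of Lemma 6:**

We shrink $J$ around $u_0$ when needed. Start from the constant function with $a_k=1$ for $k\in S\setminus\{j\}$ and all other components zero.

Place in $J$ a number of order $1/\delta$ of intervals of length $\delta$, separated by $3\delta$. Call them *groups*. In each group place $m=\lfloor\delta/(2h)\rfloor$ *sites*, spaced by $2h$. There are $M^{\kappa+o(1)}$ groups, and $m=M^{1-\kappa+o(1)}$.

A bump at site $u$ in direction $\mathbf v$ is the function $A\mathbf v\,g((\cdot-u)/h)$. Conditionally on the design, adding it shifts the standardized Gaussian responses by a vector whose squared length is
$$\mu^2=nhA^2\|g\|_2^2\,\{\mathbf v^\top\Gamma(u)\mathbf v+o_P(1)\}. \tag{B.3}$$
This is uniform in $u$, by Lemma 1.

For $T\ni j$, let $\mathbf v_T$ be the vector of least norm at $u_0$ among those in $\mathbb R^T$ with $j$th coordinate one. By (3), its norm is $1/s_j(T,u_0)$. Comparison with the coordinate vector $\mathbf 1_j$ shows that its entries are at most $C_0/2$ in absolute value.

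Give the groups independent fair labels in $\{0,1\}$. In both constructions below, each component of $\mathbf a$ is a constant plus translates of one bump, with supports at least $2h$ apart. Its seminorm is then at most that of a single bump, so $\mathbf a\in\Sigma$. Label 0 gives $j\notin S(u)$ at every site of the group. Label 1 gives $S(u)=S$ at the site carrying the bump.

*Case 1: the second term of (5) is the larger at $u_0$.* Here $\kappa>0$. Let $\mathbf v=\mathbf v_{\{1,\dots,p\}}$. At the first site of each group, put a bump in direction $\mathbf 1_j$ for label 1, and in direction $\mathbf 1_j-\mathbf v$ for label 0.

By (A.2) and (B.3), the two means are at distance $\mu\le2(1-\gamma)\sqrt{2\kappa\log M}$ for some $\gamma>0$. The Bayes error for one label is therefore
$$\Phi(-\mu/2)\ge M^{-\kappa(1-\gamma)^2-o(1)},$$
where $\Phi$ is the standard normal distribution function.

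*Case 2: the first term is at least as large.* Put no bump for label 0. For label 1, put a bump in direction $\mathbf v_S$ at a uniformly chosen site. At site $k$ its length satisfies $\mu_k\le(1-\gamma)(1+\sqrt\kappa)\sqrt{2\log M}$.

Let $P_0$ and $P_1$ be the laws of a group's data under the two labels. Their likelihood ratio is $\Lambda=m^{-1}\sum_k\Lambda_k$, where $\Lambda_k$ is the ratio for site $k$. When the bump is at site $k$, the sum $m^{-1}\sum_{l\ne k}\Lambda_l$ is independent of $\Lambda_k$ and has mean at most one. It is thus at most 2 with probability at least $1/2$. With $\phi$ the standard normal density, it follows that
$$\int\min(dP_0,dP_1)=E_1\min(1,\Lambda^{-1})\ge\frac16\min_k\int\min\{\phi(y-\mu_k),\,m\phi(y)\}\,dy .$$
Integrating over a unit interval around $\mu_k/(1+\sqrt\kappa)$ bounds the Bayes error below by
$$M^{-o(1)}\min\big\{M^{-\kappa(1-\gamma)^2},\ M^{1-\kappa-(1-\gamma)^2}\big\}.$$

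*Conclusion for $\kappa>0$.* In both cases the Bayes errors $\pi_b$ of the groups satisfy $\sum_b\pi_b\to\infty$. The groups are conditionally independent, so any rule recovers all labels with probability at most $\prod_b(1-\pi_b)\to0$.

Consider the rule that assigns label 1 when $\hat a_j$ is nonzero at some site of the group. By sparsity, it correctly classifies all groups of label 0, with probability tending to one. It must therefore miss a group of label 1, with probability tending to one. Averaging over the prior yields $\mathbf a^{(n)}$.

*Conclusion for $\kappa=0$.* Use Case 2 with one group. When the bump is at site $k$,
$$\log\Lambda_k\le(1-\gamma)^2\log M+O_P(\sqrt{\log M}).$$
Hence $\Lambda_k/m\to0$ in probability, and $\Lambda$ is tight under $P_1$. Let $\mathcal E$ be the event that $\hat a_j$ is nonzero at some site. For every $y>0$,
$$P_1(\mathcal E)\le P_1(\Lambda>y)+yP_0(\mathcal E).$$
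Sparsity gives $P_0(\mathcal E)\to0$, so $P_1(\mathcal E)\to0$. Averaging again yields $\mathbf a^{(n)}$.

*Window-local estimators.* Use the two alternatives of Case 1 at sites $4h$ apart. The number of sites is of order $M$, and now $\mu_b\le2(1-\gamma)\sqrt{2\log M}$.

Conditionally on the design, the decisions at different sites are independent, and the law of each depends only on its own label. Let $\alpha_b$ and $\alpha_b'$ be the error probabilities at site $b$ under labels 0 and 1. When all labels are 0 we have $a_j\equiv0$. Thus $\prod_b(1-\alpha_b)\to1$ and $\sum_b\alpha_b\to0$ in probability. On the other hand,
$$\sum_b(\alpha_b+\alpha_b')\ge2\sum_b\Phi(-\mu_b/2)\to\infty .$$
So $\prod_b(1-\alpha_b')\to0$, and we take $\mathbf a^{(n)}$ with all labels equal to 1. ∎

## Appendix C. Proof of Theorems and Corollary

**Proof of Theorem 1:**

Work on the events of Lemmas 4 and 5 with $\gamma=\eta^2/4$. Restrict further to an event on which $\hat\Gamma-\Gamma=o(1)$ uniformly. All $o(1)$ terms below are uniform in $u$ and $\mathbf a$.

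Fix $u\in B$, and write $T=T_B$, $S=S(u)$, $\mathbf w=\mathbf z-\boldsymbol\theta$ and $d=d_T(\boldsymbol\theta)$. Then
$$T\subset S,\qquad\boldsymbol\theta\in\mathbb R^S,\qquad\|\mathbf w\|^2\le\kappa+(c-d)_+^2+\gamma .$$
If $d\le c$, then
$$\|P_T\mathbf z-\boldsymbol\theta\|^2=\|P_T\mathbf w\|^2+d^2\le1+\gamma,\qquad\|P_S\mathbf z-\boldsymbol\theta\|^2\le1+\gamma. \tag{C.1}$$
If $d>c$, then
$$\|\mathbf w\|\le\sqrt\kappa+\eta/2. \tag{C.2}$$
The nonzero part of $\hat P_T\mathbf z-P_T\mathbf z$ is $\hat\Gamma_{TT}^{-1}(\hat\Gamma-\Gamma)_{T\cdot}(\mathbf z-P_T\mathbf z)$. Hence
$$\|\hat P_T\mathbf z-P_T\mathbf z\|=o(1)\,d_T(\mathbf z). \tag{C.3}$$

*Step 3(a) applies.* Then $\hat{\mathbf a}(u)\in\mathbb R^T\subset\mathbb R^S$, which gives the required zeros. The coordinates of $\hat P_T\mathbf z$ outside $T'$ are at most $\tau$ in absolute value, so projecting it further on $\mathbb R^{T'}$ moves it by $O(\tau)$. Together with (C.3), this gives $\hat{\mathbf a}/\psi=P_T\mathbf z+o(1)$.

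If $d\le c$, use (C.1). If $d>c$, then (C.2) gives
$$\|P_T\mathbf z-\boldsymbol\theta\|\le d_T(\mathbf z)+\|\mathbf w\|\le1+\sqrt\kappa+3\eta/2+o(1).$$
In either case the error vector lies in $\mathbb R^S$, and (3) gives the asserted bound.

*Step 3(b) applies.* Then $d_T(\mathbf z)^2>1+\gamma$ for large $n$. Put $x=\|P_S\mathbf z-P_T\mathbf z\|$ and $y=d_S(\mathbf z)$. By orthogonality and the triangle inequality,
$$x^2+y^2=d_T(\mathbf z)^2,\qquad (x-d)^2+y^2\le\|\mathbf w\|^2\le\kappa+(c-d)_+^2+\gamma .$$
If both $d<c$ and $x<c$, these relations give
$$x^2+y^2\le1+\gamma-2d(c-x)\le1+\gamma,$$
a contradiction. So $d\ge c$ or $x\ge c$, and in either case $(x-d)^2\ge(c-d)_+^2$. Consequently $y^2\le\kappa+\gamma$.

By (3), $|z_j-(P_S\mathbf z)_j|\le s_j^*y\le\lambda_j$. The interval (4) therefore contains $(P_S\mathbf z)_j$. We distinguish three cases.

- If $j\notin S$, the interval contains $0=(\hat P_T\mathbf z)_j$. Thus $\hat a_j(u)=0$.
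- If $j\in S$ and $d\le c$, then $\hat a_j/\psi$ lies between $(\hat P_T\mathbf z)_j$ and $(P_S\mathbf z)_j$. Here $d_T(\mathbf z)\le d+\|\mathbf w\|$ is bounded. By (C.1) and (C.3), both endpoints are within $(1+\eta/2+o(1))s_j(S,u)$ of $\theta_j$.
- If $j\in S$ and $d>c$, then (C.2) gives
$$|\hat a_j/\psi-\theta_j|\le\lambda_j+s_j^*\|\mathbf w\|\le(2\sqrt\kappa+3\eta/2+o(1))\,s_j^* .$$

Each of these implies the assertion. ∎

**Proof of Theorem 2:**

By Lemma 2, $|z_j(u)|\to\infty$ in probability for $j\in N$, while $z_j(u)=O_P((\log n)^{-1/2})$ for $j\notin N$. The first rule of Step 2 gives $N\subset T=T_B$ with probability tending to one. On this event,
$$\hat d_T(\mathbf z)\le\hat d_N(\mathbf z)=O_P((\log n)^{-1/2})=o_P(\tau).$$
So Step 3(a) applies and $T'=N$, with probability tending to one. By (C.3) and Lemma 2,
$$\hat{\mathbf a}(u)=P_N\mathbf a_h(u)+P_N\boldsymbol\xi(u)+o_P((nh)^{-1/2}).$$
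Lyapunov's theorem gives $\sqrt{nh}\,\boldsymbol\xi(u)\xrightarrow{d}\mathcal N(0,\nu_0\Gamma^{-1})$. Finally, $(P_N\Gamma^{-1}P_N^\top)_{NN}=\Gamma_{NN}^{-1}$. ∎

**Proof of Theorem 3:**

Fix $u_0\in J$. Choose a smooth $g$ supported in $[-1,1]$ with $\int Kg\ge(1-\eta/3)\|K\|_2\|g\|_2$. Put
$$A=\frac{(1-\eta/3)\,\psi R_j(S,u_0)}{\|K\|_2\|g\|_2}.$$
Then (A.2) holds. Since $[Ag(\cdot/h)]_\beta=O(\psi h^{-\beta})$, the seminorm conditions hold for a suitable $L_0$.

At the point supplied by Lemma 6,
$$a_{h,j}(u)=A\int Kg\ge(1-\eta/3)^2\psi R_j(S,u_0).$$
Applying the lemma in a small neighbourhood of $u_0$ and using the continuity of $R_j$ proves (i). The same argument with $2s_j^*$ proves (ii). ∎

**Proof of Corollary 1:**

If $\kappa=0$, then $R_j(S,u)=s_j(S,u)$. Theorem 1 holds for every fixed $\eta$, so by a diagonal argument it holds for some sequence $\eta_n\to0$. The ratios $s_j^*(u)/s_j(S,u)$ with $j\in S$ are bounded, which proves attainability.

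Conversely, an estimator with the simultaneous oracle property is $\delta$-sparse. If $\kappa>0$, then $R_j\ge(1+\sqrt\kappa)s_j$, and Theorem 3(i) with small $\eta$ gives a contradiction. ∎

**Proof of Theorem 4:**

We first recall the optimal recovery calculation of Donoho (1994). Let $[-w,w]$ contain the support of $\varphi$. By convexity,
$$\int\varphi g\ge\|\varphi\|_2^2 \tag{C.4}$$
for every square-integrable $g$ with $[g]_\beta\le1$ and $g(0)\ge1$.

The inequality also holds when $g$ is given only on $[-w,w]$. To see this, extend $g$ by constants if $\beta\le1$, and linearly if $\beta>1$. Multiply $(g+\gamma)/(1+\gamma)$ by a smooth cutoff that equals one on $[-w,w]$ and varies slowly enough to keep the seminorm at most one. Then let $\gamma\to0$.

For $r>0$, define $b=b(r)$ by $L_jb^\beta=\rho_n(r)$. Take
$$h=wb,\qquad K(t)=w\varphi(wt)\Big/\int\varphi .$$
Condition (A2) holds because $q>2+1/\beta$. Applying (C.4) to $g(t)=1\pm\{a_j(u+bt)-a_j(u)\}/(L_jb^\beta)$ gives
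$$|a_{h,j}(u)-a_j(u)|\le\rho_n(r)\Big(1-\frac{\|\varphi\|_2^2}{\int\varphi}\Big).$$
Direct substitution gives $r\psi=(1+o(1))\rho_n(r)\|\varphi\|_2^2/\int\varphi$. Therefore
$$|a_{h,j}(u)-a_j(u)|+r\psi\le(1+o(1))\rho_n(r). \tag{C.5}$$

*The regime $\delta/h_*\to\infty$.* Condition (A3) holds for each fixed $r$. Part (ii) follows from Theorem 1 and (C.5), with a small tolerance and $r$ slightly above $\sup_JR_j(S,\cdot)$. Here we use that $R_j(S,u)$ is nondecreasing in $S$.

For (i), take a fine finite geometric grid of values $r$ covering the range of all $R_j(S,u)$. Run the estimator at each corresponding bandwidth, with a small tolerance. At each $u$, report the first nonzero estimate if there is one, and zero otherwise. The result is $\delta$-sparse because the grid is finite. If $|a_j(u)|>(1+\eta)\Delta_n(S(u),u)$, a grid value slightly above $R_j(S(u),u)$ gives an error smaller than $|a_j(u)|$. That estimate is nonzero.

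For (iii), choose $u_0\in J$ with $R_j(S,u_0)$ close to its supremum, and $r$ slightly below $R_j(S,u_0)$. Apply Lemma 6 with $g=\varphi(w\,\cdot)$, $h=wb(r)$ and $A=\rho_n(r)$. The bump has seminorm at most $L_j$ and central value $A$. The left side of (A.2) equals $r^2$.

*The regime $\delta/h_*\to0$.* By Lemma 3, $|\tilde a_j-a_{h,j}|\le(1+o_P(1))\psi s_j^*$ uniformly on $J$. At each $u$, use the bandwidth belonging to a grid value $r$ slightly above $s_j^*(u)$. By (C.5), the error is at most $(1+\gamma)\rho_n(r)$ everywhere, with probability tending to one. Set the estimate to zero when its absolute value is at most this number. The result vanishes wherever $a_j(u)=0$, and its error is at most $2(1+\gamma)\rho_n(r)$. Taking $\gamma$ small and the grid fine proves (i) and (ii).

For (iii), choose $u_0$ with $s_j^*(u_0)$ close to its supremum over $J$, and $r$ slightly below $s_j^*(u_0)$. Put
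$$b=b(r),\qquad A=\rho_n(r),\qquad g_n(t)=\varphi\big((|t|-\delta/b)_+\big).$$
Since $\varphi$ is even, $[g_n]_\beta\le1$. Also $\|g_n\|_2\to\|\varphi\|_2$.

We modify Case 1 of Lemma 6 by starting from $a_j\equiv A$. Place sites near $u_0$ at a spacing that is a large constant multiple of $b$, so that bumps of opposite sign still respect the Hölder bounds. At site $u$, add $Ag_n((\cdot-u)/b)$ in direction $\mathbf 1_j$ for label 1, and in direction $\mathbf 1_j-2\mathbf v$ for label 0. All resulting functions lie in $\Sigma$, because $2|v_k|\le C_0$.

Under label 0, $a_j$ vanishes on $[u-\delta,u+\delta]$. Under label 1, $a_j(u)=2A$ and $S(u)=S$. As in (B.3), the two means are at distance at most $2(1-\gamma)\sqrt{2\log(1/h_*)}$ for some $\gamma>0$. The number of sites is of order $1/h_*$, so the sum of the Bayes errors diverges. As in Lemma 6, a sparse estimator returns zero at some site of label 1, with probability tending to one. ∎
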